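# QUADRATIC POTENTIALS AND SCALAR LIMITS IN SOFTMAX GRADIENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With three or more arms, no bounded tuning of the learning rate and baseline gives a softmax gradient bandit square-root worst-case regret from a biased start. Anonymous (2026) proved that the minimax regret of this scalar class is $T^{1-1/K}$ up to logarithmic factors for $K\ge3$, and $\Theta(\sqrt T)$ for $K=2$. The multi-arm lower bound there uses a growing sequence of phase potentials, an auxiliary reward law and a relative-entropy transfer. This paper replaces all three by the drift of one quadratic polynomial in the logits, computed under the true reward law and stopped once. Both upper bounds follow from one exponential inequality and deterministic step sizes. The theorem is recovered in full, including its logarithmic factor, and extends from one neighborhood to every non-uniform initialization.

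## 1 INTRODUCTION

A lower bound for all adaptive learning rates must exclude two ways of recovering from a bad start. A rule can take small steps and follow the drift toward the best arm, or take large steps and rely on noise. The main theorem of Anonymous (2026), called *the source* below, excludes both through a multi-stage construction and a change of measure.

A quadratic potential handles both at once. Let the best arm have probability $p_1$ and gap $\delta$, and let the step be $\eta$. Up to logarithms, the gap lowers the potential by $\eta\delta p_1$, while reward noise raises it by $\eta^2p_1$. The net loss is therefore at most of order $\delta^2p_1$, whatever the step. It remains to show that $p_1$ is small whenever a loss occurs.

**Scalar limit.** Theorem 1 contains the source's Theorem 1. Appendix A proves it completely, and Table 1 lists what has been replaced.

**Supporting results.** The same lower bound gives the exponent $1-1/K$ for every fixed anytime rule from every start (Theorem 2). The source obtains a rule-dependent exponent above $1/2$ by a separate tilting argument. Section 4 completes the comparison with the source's diagonal rule. Theorem 1 uses neither supporting result.

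Table 1: Ingredients of the two proofs of the minimax theorem.

| Bound | Source | This paper |
|---|---|---|
| Lower, $K\ge3$ | Order $\log\log T$ phases with switching weights, a further terminal potential, an auxiliary law, a survival estimate, occupation-weighted KL transfer | One quadratic and one stopping time |
| Upper, $K\ge3$ | Cancellation between subset layers, then a separate logit-growth estimate | One drift inequality for the regret |
| Upper, $K=2$ | Dyadic gap tests, concentration, commitment, a post-commitment bound | Steps proportional to $(tT)^{-1/4}$ and one recursion |

### Related work and the origin of the ingredients

**From phases to one potential.** The source gives the only earlier proof I know. Its hard family, choice of gap, use of products of logit contrasts, slope of order $1/\log T$, and use of the conserved logit sum are retained here. The new steps are to keep the second-order term of the product and to stop on a hyperbola. The first removes the change of measure, and the second removes the phases. Lattimore (2026a) showed in a diffusion model how inferior arms can promote the wrong rival. The estimate on $e^{-\theta_i}$ used below follows Lattimore (2026a;b).

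**Upper-bound potentials.** The product potential and pairwise drift formula are due to Jia & Ouyang (2026). Applying them to a near-optimal group of arms is the source's idea. Here the product is treated as an average over independent coins, and adding its logarithm controls the regret directly. Baudry et al. (2025) analyze two arms through the odds ratio and obtain $O(\sqrt T\log T)$ without knowing the horizon. Appendix A.2 uses the same ratio with a different schedule.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

**Rewards and regret.** Each of $K$ arms has IID rewards in $[0,1]$ with mean $\mu_i$, independently across arms. One arm has the strictly largest mean, and $\Delta_i=\max_k\mu_k-\mu_i$. Given the history $\mathcal F_t$, the learner draws $I_t$ from $p(t)=\operatorname{softmax}\theta(t)$ and receives a fresh reward $Y_t$ from that arm. Its regret is
$$R_T=\mathbb E\sum_{t\le T}\sum_i\Delta_ip_i(t).$$

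**The scalar class.** Fix $u>0$ and $B_{\max}\ge1$. A *scalar rule* starts at a deterministic $\theta(1)=\vartheta\in\mathbb R^K$ and updates
$$\theta(t+1)=\theta(t)+\eta_t(Y_t-b_t)\big(e_{I_t}-p(t)\big),\qquad 0\le\eta_t\le u,\quad |b_t|\le B_{\max}.\tag{1}$$
The controls $\eta_t,b_t$ are $\mathcal F_t$-measurable. They may depend on $T$ and on internal randomness, but the rule is not told the instance. It is *anytime* if it does not use $T$. Let $\mathcal M_0(T;\vartheta)$ be the infimum over scalar rules of the supremum of $R_T$ over instances.

**Conventions.** Write $L_T=1+\log T$ and $\operatorname{span}x=\max_ix_i-\min_ix_i$. One-step formulas omit $t$. A prime marks the next round, $dZ=Z'-Z$, and $\mathbb E_t$ conditions on $\mathcal F_t$. Averaging (1) gives
$$\mathbb E_t\,d\theta_i=\eta p_i(\mu_i-p\cdot\mu).\tag{2}$$
Update (1) preserves $\sum_i\theta_i$, so its analysis subtracts a constant and takes $\sum_i\theta_i=0$. Logit increments are bounded, so all expectations below are finite.

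## 3 WHY ONE QUADRATIC GIVES THE SCALAR LIMIT

**The hard family.** For $K\ge3$ and $0\le\delta\le1/8$, let $\mathcal E_\delta$ have Bernoulli arms with $\mu_1=1/2+\delta$, $\mu_2=1/2$, and any fixed $\mu_3,\dots,\mu_K\le1/4$. Put
$$z=\sum_{k\ge3}p_k,\qquad r=\sum_{k\ge3}(\tfrac12-\mu_k)p_k\ge z/4.$$
Since $p\cdot\mu=1/2+\delta p_1-r$, equation (2) gives
$$\mathbb E_t\,d\theta_1\le\eta p_1(r+\delta),\qquad \mathbb E_t\,d(\theta_2-\theta_1)\ge\eta\big[(p_2-p_1)r-2\delta p_1\big].\tag{3}$$

**Theorem 1 (Scalar minimax bounds).** *For $K=2$ and every fixed $\vartheta$, $\mathcal M_0(T;\vartheta)=\Theta(\sqrt T)$. For $K\ge3$ and $\sigma,D>0$, there are $c_-,C_+,T_0\in(0,\infty)$, depending only on $K,u,B_{\max},\sigma,D$, such that*
$$c_-\frac{T^{1-1/K}}{L_T^{3-2/K}}\le\mathcal M_0(T;\vartheta)\le C_+T^{1-1/K}$$
*whenever $T\ge T_0$ and $2\sigma\le\operatorname{span}\vartheta\le D$.*

Taking $\sigma=3/8$ and $D=5/4$ covers the source's neighborhood $\|\vartheta-(0,1,0,\dots,0)\|_\infty\le1/8$.

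**Proof idea: a region with a hyperbolic boundary.** Label the arms so that arm 2 initially leads arm 1 by at least $2\sigma$. For a large constant $v$, the potential is
$$F=XU,\qquad X=\theta_2-\theta_1-\sigma,\qquad U=v-\theta_1+X/L_T.\tag{4}$$
Follow the process while $X>0$, $F$ exceeds a constant $A$, and every logit exceeds $-L_T$. Each such round costs at least $\delta/2$.

*Step 1. Expand the drift.* The condition $XU>A$ makes the net contribution of arms $3,\dots,K$ nonnegative. The remaining terms are a loss from the gap and a gain from noise.

*Step 2. Locate the loss.* The drift can be negative only if $z\lesssim L_T\delta p_1$. The zero logit sum then forces $p_1\lesssim(L_T\delta)^{K-2}$. Completing the square in $\eta$ bounds the loss by $O((L_T\delta)^K)$ per round.

*Step 3. Stop once.* Choose $(L_T\delta)^K=L_T^2/T$. The potential starts at or above $A+1$ and stays $O(L_T^2)$, so the expected exit time is $\Omega(T/L_T^2)$. Multiplying by $\delta/2$ gives the lower bound (Appendix A.4).

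**Why deterministic steps attain the exponent.** For $K\ge3$, a constant step of order $\varepsilon$ has regret $O(\varepsilon T+\varepsilon^{-(K-1)})$, and $\varepsilon=T^{-1/K}$ balances the terms (Appendix A.3). For $K=2$, steps with a bounded sum of squares give regret $O(1/\sum_{s<t}\eta_s)$ in round $t$. With $\eta_t\propto(tT)^{-1/4}$, the total is $O(\sqrt T)$ (Appendix A.2).

**Scope extension: anytime rules from every start.** An anytime rule that ever leaves the uniform policy can create the required bias itself.

**Theorem 2 (Every initialization; Appendix B).** *Fix $K\ge3$, any $\vartheta$, and an anytime scalar rule. There are a labeling of the arms and $c>0$ such that, for all large $T$,*
$$\sup_{0<\delta\le1/8}R_T(\mathcal E_\delta)\ge c\,T^{1-1/K}/L_T^{3-2/K}.$$

## 4 COMPLETING THE COMPARISON WITH DIAGONAL SCALING

The source contrasts the scalar class with the following rule. Fix $0<h\le u$ and $1/2<\omega\le1$. Put $\Gamma(p)=(\sum_i\sqrt{p_i})(\sum_ip_i^{-1/2})$ and $\bar\Gamma_t=\max_{s\le t}\Gamma(p(s))$, and use
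$$d\theta_i=\eta_t(Y_t-1)\,\frac{\mathbf 1\{I_t=i\}-p_i}{\sqrt{p_i}},\qquad \eta_t=\frac{h}{L_t^\omega(\sqrt t+\bar\Gamma_t)}.\tag{5}$$

**Theorem 3 (The source's Theorem 3).** *For $K\ge2$ and $\operatorname{span}\vartheta\le D$, there are $C_0,C_1$ depending only on $K,\omega,h,D$ such that rule (5) satisfies, on every instance and for all $T$,*
$$R_T\le C_0+2C_1\sqrt{(K-1)T}\,L_T^\omega,\qquad R_T\le2C_0+C_1^2L_T^{2\omega+1}\sum_{i:\Delta_i>0}\Delta_i^{-1}.$$

Appendix C abridges the source's argument, using the same potential but only second moments. For $K\ge3$, Theorems 1 and 3 separate the exponents $1-1/K$ and $1/2$ at every non-uniform start.

## 5 DISCUSSION AND CONCLUSION

The multi-arm lower bound needs no comparison between reward laws. It follows from the drift, the variance of the best arm and the conserved logit sum. In particular, it applies even to a rule that knows the instance.

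**Scope and next questions.** The logarithmic gap in Theorem 1 is the same as in the source. For $K\ge3$, the exponent of horizon-aware rules from exactly uniform logits is not determined here.

## AI USE STATEMENT

An AI system produced this paper. The proofs have not been refereed or machine-checked.

## A THE SCALAR MINIMAX THEOREM: COMPLETE PROOF

In this appendix, $c,C>0$ depend only on $K,u,B_{\max},\sigma,D$ and may change between occurrences.

### A.1 Two elementary tools

**Lemma A.1 (Statistical lower bound).** *For $K=2$, $\mathcal M_0(T;\vartheta)\ge\sqrt T/16$.*

*Proof.* This is the standard two-point argument (Lattimore & Szepesvári, 2020). Let $\delta=1/(8\sqrt T)$, and let $\mathbb P_\pm$ be the history laws for Bernoulli means $(1/2\pm\delta,\,1/2\mp\delta)$. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=2T\delta\log\frac{1+2\delta}{1-2\delta}\le16T\delta^2=\tfrac14.$$
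Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, yields $\mathbb P_+(I_t=2)+\mathbb P_-(I_t=1)\ge1/2$ for every $t\le T$. The two regrets therefore sum to at least $\delta T=\sqrt T/8$. □

**Lemma A.2 (Exponential step).** *If $b=0$, $x\in\mathbb R^K$ and $\eta\operatorname{span}x\le1$, then*
$$\mathbb E_te^{x\cdot d\theta}\le1+\sum_{i<j}p_ip_j\big[\eta(x_i-x_j)(\mu_i-\mu_j)+\eta^2(x_i-x_j)^2\big].\tag{6}$$

*Proof.* The variable $x\cdot d\theta=\eta Y(x_I-p\cdot x)$ lies in $[-1,1]$. Its mean is $\eta\operatorname{Cov}_p(x,\mu)$, and its second moment is at most $\eta^2\operatorname{Cov}_p(x,x)$. Apply $e^s\le1+s+s^2$ and the identity $\operatorname{Cov}_p(x,y)=\sum_{i<j}p_ip_j(x_i-x_j)(y_i-y_j)$. □

### A.2 A deterministic two-arm schedule

**Proposition A.3.** *Let $K=2$, $\operatorname{span}\vartheta\le D$ and $\kappa=\min\{u,1/4\}$. The rule $b_t=0$, $\eta_t=\kappa(tT)^{-1/4}$ has $R_T\le C\sqrt T$.*

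*Proof.* Label the best arm 1, and put $\Delta=\Delta_2$ and $O=p_2/p_1$. For $k\in\{1,2\}$, inequality (6) with $x=k(e_2-e_1)$ gives
$$\mathbb E_t(O')^k\le O^k\big(1+k^2\eta^2-2k\eta\Delta p_1p_2\big).\tag{7}$$
Since $\sum_{t\le T}\eta_t^2\le2\kappa^2\le1/8$, the case $k=2$ gives $\mathbb E(1+O_t)^2\le M:=2+4e^{2D}$.

Let $y_t=\mathbb EO_t$. As $O=p_2(1+O)$, Cauchy–Schwarz gives $y_t^2\le M\,\mathbb Ep_2(t)^2$. The case $k=1$ of (7), with $Op_1p_2=p_2^2$, now yields
$$y_{t+1}\le y_t\big(1+\eta_t^2-2\eta_t\Delta y_t/M\big)\le\frac{e^{\eta_t^2}\,y_t}{1+2\eta_t\Delta y_t/M}.$$
Thus $1/y_{t+1}\ge e^{-\eta_t^2}(1/y_t+2\eta_t\Delta/M)$. Iterating,
$$\frac1{y_{t+1}}\ge\frac{2e^{-1/8}\Delta}{M}\sum_{s\le t}\eta_s\ge\frac{\Delta t\eta_t}{M}.$$
Since $p_2\le O$,
$$R_T\le1+\sum_{t<T}\frac{M}{t\eta_t}\le1+\frac{4M}{\kappa}\sqrt T.\qquad\square$$

### A.3 The multi-arm upper bound from one drift inequality

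**Proposition A.4.** *Let $K\ge3$, $\operatorname{span}\vartheta\le D$ and $\varepsilon=T^{-1/K}$. The rule $b_t=0$, $\eta_t=\eta=\min\{u,1/K\}\,\varepsilon$ has $R_T\le CT^{1-1/K}$.*

*Proof.* For the analysis, order the means decreasingly. Let $g$ be the first index with $\mu_g-\mu_{g+1}\ge8\varepsilon$. If there is none, then $R_T\le8K\varepsilon T$ and the claim holds. Otherwise put
$$P=\sum_{i\le g}p_i,\qquad \rho=\sum_{j>g}p_j(\mu_g-\mu_j),\qquad w=\varepsilon\Big(\prod_{i\le g}p_i\Big)^{1/g}\le\frac{\varepsilon P}{g}.$$
The regret of a round is at most $8K\varepsilon+\rho$, and $8\varepsilon(1-P)\le\rho\le1-P$. Define
$$\Phi=\prod_{j>g}\Big(1+\frac{p_j}{w}\Big),\qquad q_j=\frac{p_j}{p_j+w},\qquad Q=\sum_{j>g}q_j.$$

**Step 1. Average over coins.** Let $\bar\theta$ be the mean of the first $g$ logits. Then
$$\Phi'/\Phi=\prod_{j>g}\big(1-q_j+q_je^{d\theta_j-d\bar\theta}\big).$$
This is the average of $e^{x\cdot d\theta}$ when the $x_j$, $j>g$, are independent Bernoulli$(q_j)$ variables and $x_i=-g^{-1}\sum_{j>g}x_j$ for $i\le g$. Always $\eta\operatorname{span}x\le\eta K\le\varepsilon\le1$. Apply (6) and average over $x$. There are three kinds of pairs.

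- Pairs $i<j\le g$ contribute zero.
- For $i\le g<j$, we have $0\le\eta(x_j-x_i)\le\varepsilon\le(\mu_i-\mu_j)/2$. The bracket in (6) is thus at most $-\frac\eta2(x_j-x_i)(\mu_g-\mu_j)$. The average of $x_j-x_i$ is at least $Q/g$, so these pairs contribute at most $-\eta QP\rho/(2g)$.
- For $g<i<j$, the bracket is at most $2\eta\mathbf 1\{x_i\ne x_j\}$. Since $p_j(1-q_j)=wq_j$, these pairs contribute at most
$$2\eta\sum_{i,j>g}p_iq_i\,p_j(1-q_j)\le2\eta(1-P)wQ\le\eta QP\rho/(4g).$$

Hence $\mathbb E_t\Phi'/\Phi\le1-\eta QP\rho/(4K)$.

**Step 2. Add the logarithm.** Let $\Psi=\varepsilon\Phi+\log\Phi\ge0$. By $\log s\le s-1$,
$$\mathbb E_t\,d\Psi\le-\frac{\eta}{4K}(1+\varepsilon\Phi)P\cdot Q\rho.$$
From $\Phi\ge(1-P)/w$ we get $(1+\varepsilon\Phi)P\ge1$. From $Q\ge(1-P)/(1-P+\varepsilon)$ and $\rho\le1-P$ we get $Q\rho\ge\rho-\varepsilon$. Therefore $\mathbb E_t\,d\Psi\le-\eta(\rho-\varepsilon)/(4K)$, and summation gives
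$$R_T\le(8K+1)\varepsilon T+4K\Psi(\vartheta)/\eta.$$
Finally, $\Phi(\vartheta)\le(1+e^D/\varepsilon)^{K-1}$ and $K\ge3$ imply $\Psi(\vartheta)\le C\varepsilon^{-(K-2)}$. Both terms are $O(T^{1-1/K})$. □

### A.4 The lower bound from one stopped quadratic

**Proposition A.5.** *Let $K\ge3$, $\operatorname{span}\vartheta\le D$, $\vartheta_2-\vartheta_1\ge2\sigma$ and $\delta=T^{-1/K}L_T^{2/K-1}$. For $T\ge T_0(K,u,B_{\max},\sigma,D)$, every scalar rule has $R_T(\mathcal E_\delta)\ge cT^{1-1/K}/L_T^{3-2/K}$.*

*Proof.* Write $L=L_T$, so that $(L\delta)^K=L^2/T\to0$. Take $T$ large enough that $L>D$ and $\delta\le1/8$. Set
$$a=(1+u)(1+B_{\max}),\qquad A=8a^2,\qquad v=D+(A+1)/\sigma.$$
The multiplier $\xi=\eta(Y-b)$ satisfies $|\xi|\le a$ and $\xi^2\le a^2\eta$. With $X,U,F$ as in (4), define
$$\mathcal T=\{\theta:\ X>0,\ \ F>A,\ \ \min_i\theta_i>-L\}.$$
Initially $|\theta_i|\le D$, $X\ge\sigma$ and $U\ge v-D$. So $F\ge A+1$ and the process starts in $\mathcal T$. Inside $\mathcal T$, the zero sum gives $|\theta_i|\le KL$, and hence
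$$0<X\le2KL,\qquad 0<U\le CL,\qquad \theta_1\le v+2K,\qquad p_1<e^{-\sigma}p_2.\tag{8}$$
In particular $p_1<1/2$. Steps 1 and 2 concern a state in $\mathcal T$.

**Step 1. Expand the drift.** Put $G=U+X/L$ and $H=2G+X$, so that $H\le3LG$ and $H\le CL$. The exact increment of $F$ is
$$dF=G\,dX-X\,d\theta_1-dX\,d\theta_1+(dX)^2/L.$$
By (1),
$$-dX\,d\theta_1=\xi^2\cdot\begin{cases}(1-p_1+p_2)(1-p_1)&\text{if }I=1,\\ (1-p_2+p_1)\,p_1&\text{if }I=2,\\ -(p_2-p_1)\,p_1&\text{if }I\ge3.\end{cases}$$
The three factors are at least $1/2$, $0$ and $-p_1$, respectively. For any baseline, $\mathbb E_t[\xi^2\mid I=1]\ge\eta^2(1/4-\delta^2)\ge\eta^2/8$. Using $\xi^2\le a^2\eta$ and $z\le4r$ in the third case gives
$$\mathbb E_t[-dX\,d\theta_1]\ge\eta^2p_1/16-4a^2\eta rp_1.$$
Combine this with (3) and discard $(dX)^2/L$:
$$\mathbb E_t\,dF\ge\eta r\big[G(p_2-p_1)-(X+4a^2)p_1\big]-\eta H\delta p_1+\eta^2p_1/16.$$
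The condition $F>8a^2$ controls the bracket, because
$$G(p_2-p_1)\ge Up_1(e^X-1)\ge Fp_1(1+X/2)\ge2(X+4a^2)p_1.$$
The bracket is therefore at least $G(p_2-p_1)/2$. Since $G\ge H/(3L)$,
$$\mathbb E_t\,dF\ge\eta H\Big[\frac{r(p_2-p_1)}{6L}-\delta p_1\Big]+\frac{\eta^2p_1}{16}.\tag{9}$$

**Step 2. Locate the loss.** We show that
$$\mathbb E_t\,dF\ge-C(L\delta)^K=-CL^2/T.\tag{10}$$
This is immediate if the bracket in (9) is nonnegative. Suppose it is negative. Then $r\ge z/4$ and $p_2-p_1\ge(1-e^{-\sigma})p_2$ give
$$z\le CL\delta\,p_1/p_2\le CL\delta.$$
For large $T$ this forces $z\le1/2$. Hence $p_2\ge1/4$ and $z/p_1\le CL\delta$. The zero logit sum gives
$$e^{-K\theta_1}=\prod_{i\ge2}\frac{p_i}{p_1}\le\frac1{p_1}\Big(\frac z{p_1}\Big)^{K-2}.$$
As $\theta_1\le v+2K$, it follows that $p_1\le C(L\delta)^{K-2}$. Completing the square in (9) proves (10):
$$\mathbb E_t\,dF\ge p_1\big(\eta^2/16-\eta H\delta\big)\ge-4H^2\delta^2p_1\ge-C(L\delta)^K.$$

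**Step 3. Stop once.** Let $N\ge1$ be the largest $n\le T$ such that $\theta(1),\dots,\theta(n)\in\mathcal T$. Put $\theta^*=\theta(N+1)$. Since $\{t\le N\}\in\mathcal F_t$, summing (10) gives
$$\mathbb EF(\theta^*)\ge A+1-CL^2\,\mathbb EN/T.\tag{11}$$
Consider the event $E=\{N=T\}\cup\{\min_i\theta_i^*\le-L\}$.

Outside $E$, we have $F(\theta^*)\le A$. Indeed, $\theta^*\notin\mathcal T$, so $F(\theta^*)>A$ would require both $X$ and $U$ to be negative at $\theta^*$. Both were positive one step earlier, and $|dX|\le2a$, $|dU|\le3a$. Their product would then be at most $6a^2<A$. On $E$, the same increment bounds and (8) give $F(\theta^*)\le CL^2$. Thus
$$\mathbb EF(\theta^*)\le A+CL^2\,\mathbb P(E).\tag{12}$$

It remains to bound $\mathbb P(E)$. Some logit is nonnegative, so $p_i\le e^{\theta_i}$. Also $|d\theta_i|\le a$ and $\mathbb E_t|d\theta_i|\le2ap_i$. Hence
$$\mathbb E_t\,d(e^{-\theta_i})\le e^{-\theta_i}e^a\,\mathbb E_t|d\theta_i|\le2ae^a.$$
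Summing over $t\le N$ and using $N\ge1$ gives $\mathbb E\sum_ie^{-\theta_i^*}\le C\,\mathbb EN$. Apply Markov's inequality to this sum and to $N$. Since $e^L\ge T$, we obtain $\mathbb P(E)\le C\,\mathbb EN/T$.

Now (11) and (12) yield $1\le CL^2\,\mathbb EN/T$. Each round in $\mathcal T$ has regret at least $\delta(1-p_1)\ge\delta/2$, so
$$R_T\ge\frac\delta2\,\mathbb EN\ge\frac{c\,\delta T}{L^2}=c\,\frac{T^{1-1/K}}{L^{3-2/K}}.\qquad\square$$

*Proof of Theorem 1.* For $K=2$, combine Lemma A.1 and Proposition A.3. For $K\ge3$, Proposition A.4 is the upper bound. For the lower bound, give labels 1 and 2 to arms with the smallest and largest initial logits, and apply Proposition A.5. □

## B EVERY INITIALIZATION FOR A FIXED ANYTIME RULE

*Proof of Theorem 2.* Proposition A.5 covers non-uniform starts. For a uniform start, we use the first-step argument of the source's Appendix D.8. On the first $s$ rounds, the laws $\mathbb P_\delta$ and $\mathbb P_0$ under $\mathcal E_\delta$ and $\mathcal E_0$ have the same null sets, and $\mathbb P_\delta\ge(3/4)^s\mathbb P_0$.

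If $\mathbb P_0(\eta_s>0)=0$ for every $s$, the policy stays uniform under every $\mathbb P_\delta$ and $R_T\ge T/(4K)$.

Otherwise take the first $s$ with $\mathbb P_0(\eta_s>0)>0$. The policy is still uniform in that round. Consider the outcome $(I_s,Y_s)=(2,1)$ if $b_s\le1/2$, and $(1,0)$ otherwise. It has conditional probability $1/(2K)$ under $\mathbb P_0$ and raises $\theta_2-\theta_1$ by at least $\eta_s/2$. Hence, for some $\sigma>0$, the event
$$\{\theta_2(s+1)-\theta_1(s+1)\ge2\sigma\}$$
has $\mathbb P_\delta$-probability bounded below by a positive constant independent of $\delta$ and $T$. On this event, apply Proposition A.5 conditionally on $\mathcal F_{s+1}$, with horizon $T-s$ and $D=2u(1+B_{\max})$. Regret is nonnegative elsewhere and $s$ is fixed, so the claim follows. □

## C THE DIAGONAL RULE

*Proof of Theorem 3.* Here $C$ depends only on $K,\omega,h,D$. Label the best arm 1 and put $\rho=\sum_i\Delta_ip_i$. We have $\Gamma\ge p_i^{-1/2}$ and $\eta\bar\Gamma\le h$, so (5) gives
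$$|d\theta_i|\le h,\qquad \mathbb E_t|d\theta_i|\le2\eta\sqrt{p_i},\qquad \mathbb E_t(d\theta_i)^2\le\eta^2,$$
$$\sum_i\sqrt{p_i}\,d\theta_i=0,\qquad \mathbb E_t\,d\theta_1=\eta\sqrt{p_1}\,\rho.$$
Also $\eta_t^2\le\alpha_t:=h^2/(tL_t^{2\omega})$, which is summable.

**Step 1. The potential.** Let $W=\sum_{i\ge2}\sqrt{p_i/p_1}$, so that $1+W\ge p_1^{-1/2}$. Then
$$dW=\sum_{i\ge2}\sqrt{p_i/p_1}\,\big(e^{(d\theta_i-d\theta_1)/2}-1\big),$$
whose linear part is $-(1+W)\,d\theta_1/2$. Taylor's formula and Minkowski's inequality give
$$\mathbb E_t\,dW\le-\eta\rho/2+C\eta^2W,\qquad \mathbb E_t(dW)^2\le C\eta^2W^2,\qquad W'\le e^hW.\tag{13}$$

**Step 2. The running maximum.** We have
$$\Gamma'=\Big(\sum_i\sqrt{p_i}\,e^{d\theta_i/2}\Big)\Big(\sum_ip_i^{-1/2}e^{-d\theta_i/2}\Big).$$
The first factor is at most $e^{h/2}\sqrt K$ and has no linear term. Its mean absolute relative change is therefore at most $C\eta^2$. The mean absolute change of the second factor is at most $C\sum_ip_i^{-1/2}\mathbb E_t|d\theta_i|\le C\eta$. Thus
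$$\mathbb E_t\,d\bar\Gamma\le\mathbb E_t|d\Gamma|\le C\eta^2\Gamma+C\eta\le C\eta.$$
As $\bar\Gamma\le\bar\Gamma'\le e^h\bar\Gamma$, it also follows that $\mathbb E_t\,d(\bar\Gamma^2)\le C$.

**Step 3. Second moments.** Let $Z=(1+W)^2$. By (13), $Z'\le e^{2h}Z$ and $\mathbb E_tZ'\le(1+C\alpha_t)Z$. With Step 2,
$$\mathbb E_t(\bar\Gamma^2Z)'\le(1+C\alpha_t)\bar\Gamma^2Z+CZ.$$
Hence $\mathbb EZ_t\le C$ and $\mathbb E[\bar\Gamma_t^2Z_t]\le Ct$. Since $W\le\sqrt Z\sum_{i\ge2}\sqrt{p_i}$, Cauchy–Schwarz gives
$$\mathbb E[W_t/\eta_t]\le CL_t^\omega\sqrt t\,\sum_{i\ge2}\sqrt{\mathbb Ep_i(t)}.\tag{14}$$

**Step 4. Summation.** Step 2 gives $\mathbb E_t\,d(\sqrt t+\bar\Gamma_t)\le C/\sqrt t$, and $L_{t+1}/L_t\le1+1/t$. So the nondecreasing sequence $1/\eta_t$ satisfies $\mathbb E_t\,d(1/\eta)\le C/(t\eta)$. By (13) and $\eta^2\le h^2/t$,
$$\mathbb E_t\,d(W/\eta)=\mathbb E_t\big[dW/\eta+W'\,d(1/\eta)\big]\le-\rho/2+CW/(t\eta).$$
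Summing and using (14),
$$R_T\le C_0+C_1\sum_{t\le T}\frac{L_t^\omega}{\sqrt t}\sum_{i\ge2}\sqrt{\mathbb Ep_i(t)}.\tag{15}$$
The inner sum is at most $\sqrt{K-1}$, which gives the first bound. For the second, use the self-bounding step of Zimmert & Seldin (2021). Subtract $R_T=\sum_{t,i}\Delta_i\mathbb Ep_i(t)$ from twice (15), and apply $2x\sqrt y-\Delta_iy\le x^2/\Delta_i$ to each term. The bound $\sum_{t\le T}1/t\le L_T$ completes the proof. □
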